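# Stochastic Adversaries in the Input Space: Which Kernel SVMs Are Minimax?

Claude

*Autonomous unpublished manuscript*

## Abstract

Livni, Crammer and Globerson proved that the linear SVM with $\ell_{2,\infty}$ regularization is the minimax strategy against a stochastic adversary. They asked whether their approach extends to kernels when the adversary acts on the original inputs. We give a necessary and sufficient condition for such an equivalence, for all finite-dimensional homogeneous feature spaces and all norm regularizers. We then evaluate it for the kernel $(x\cdot x')^k$ with $L$ classes in dimension $d\ge2$. The equivalence can be exact if and only if $k=1$ or $k=L=2$. It holds up to a dimension-free factor if and only if $k\le3$, and the best such factor is $\Theta(\sqrt{\log L})$ for $k=2$ and $\Theta(\sqrt L)$ for $k=3$. For fixed $k\ge2$ and $L$, the best factor is $\Theta(d^{(\lfloor k/2\rfloor-1)/2})$. For the Gaussian kernel no finite factor is possible.

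## 1 Introduction

A regularizer can often be understood as the price of robustness. A particularly clean instance is due to Livni, Crammer and Globerson [9]. Their adversary replaces each training point $x$ by a random point with mean $x$, at expected distance $\sigma$ from it. Their main theorem identifies the resulting minimax problem with hinge loss minimization under the penalty $\sigma\max_y\|w_y\|_2$.

For a kernel classifier, the theorem can be applied in feature space. The adversary then produces feature vectors that need not come from any input, and the SVM objective only bounds the effect of actual perturbations from above. Handling adversaries in the original space is raised as a question in [9, Sec. 4].

Here we determine how far the equivalence extends. Our first result characterizes the regularizers that come from an input-space adversary. For every other regularizer, it gives the best factor to which an adversary can reproduce it, along with an adversary attaining that factor. The theorem of [9] is recovered in the linear case.

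Our second result computes this factor for homogeneous polynomial kernels. The binary quadratic SVM is exactly minimax against a simple mean-preserving adversary. The binary cubic SVM is not exactly minimax against any adversary, but it is minimax up to a universal constant. From degree four on, the factor grows with the dimension, and we find its exact order. The main technical step is a sharp inequality that converts pointwise domination of polynomials into a comparison of their kernel norms.

## 2 Problem Formulation

Let $H$ be a finite-dimensional linear space of continuous functions on $\mathbb R^d$ with no common zero except the origin. We assume that for some $k>0$, every $p\in H$ satisfies $p(tx)=t^kp(x)$ for $t\ge0$. A classifier with $L\ge2$ classes is a tuple $f=(f_1,\dots,f_L)\in H^L$. Its margin, hinge loss and perceptron loss on $z=(x,y)$ are
$$\gamma(z;f)=f_y(x)-\max_{j\ne y}f_j(x),\qquad \ell=(1-\gamma)_+,\qquad \pi=(-\gamma)_+ .$$
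Thus $\ell$ is the multiclass hinge loss of [2, 9], and $\pi\le\ell\le\pi+1$.

These losses do not change when one function is added to all components of $f$. Accordingly, a *regularizer* is a convex, positively homogeneous map $R:H^L\to[0,\infty)$ that has the same invariance and vanishes only when $f_1=\dots=f_L$.

An *adversary* assigns to each $z$ a nonempty set $\mathcal S(z)$ of Borel probability laws for a perturbed example $\bar z=(\bar x,\bar y)\in\mathbb R^d\times\{1,\dots,L\}$. The learner minimizes the sample average of
$$\ell^{\mathcal S}(z;f)=\sup_{P\in\mathcal S(z)}E_P\,\ell(\bar z;f).$$
Fix $\sigma>0$. We say that $\mathcal S$ *realizes $R$ with distortion $D$* if
$$\ell(z;f)+\frac{\sigma}{D}R(f)\;\le\;\ell^{\mathcal S}(z;f)\;\le\;\ell(z;f)+\sigma R(f)\qquad\text{for all }z,f. \tag{1}$$
When $D=1$, the minimax and regularized objectives coincide on every sample. In general, a minimizer of the regularized objective solves the minimax problem within a factor $D$.

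Our main example is the space of real forms of degree $k$, which is the reproducing kernel Hilbert space of $(x\cdot x')^k$. A form is $p(x)=T(x,\dots,x)$ for a unique symmetric tensor $T$, and its kernel norm $\|p\|$ is the Frobenius norm of $T$. Symmetrization is an orthogonal projection, so $\|pq\|\le\|p\|\|q\|$. The $\ell_{2,\infty}$ regularizer is
$$\rho(f)=\min_{b\in H}\max_j\|f_j-b\|.$$
By translation invariance of the loss, penalizing $\rho(f)$ is equivalent to penalizing $\max_j\|f_j\|$.

We write $|x|$ for the Euclidean norm and $\|p\|_\infty=\max_{|x|=1}|p(x)|$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on $k$.

## 3 Solving the minimax problems

Say that a finite family $g_1,\dots,g_m\in H^L$ *dominates* $f$ if $\pi(z;f)\le\sum_i\pi(z;g_i)$ for all $z$. Define
$$\underline R(f)=\inf\Big\{\sum_iR(g_i):\ (g_i)\text{ dominates }f\Big\},\qquad D(R)=\sup_{R(f)>0}\frac{R(f)}{\underline R(f)}\ \ge 1 .$$
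Consider the adversary that may do anything, provided no classifier loses too much margin on average:
$$\mathcal S_R(z)=\Big\{P:\ E_P\big(\gamma(z;g)-\gamma(\bar z;g)\big)_+\le\sigma R(g)\ \text{ for all }g\in H^L\Big\}.$$

**Theorem 3.1.** *The least distortion with which any adversary realizes $R$ is $D(R)$, and $\mathcal S_R$ attains it. In particular, $R$ can be realized exactly if and only if $R=\underline R$.*

*The same distortion is attained if the laws in $\mathcal S_R$ are also required to satisfy $P(\bar y\ne y)\le\delta$, for any fixed $\delta>0$, and, when $k>1$, to satisfy $E\bar x=x$.*

*Proof.* Suppose $\mathcal S$ satisfies Eq. 1. Take $z=(0,y)$, where $\ell(z;\cdot)=1$, and set $\Pi(f)=\sup_{P\in\mathcal S(z)}E_P\,\pi(\bar z;f)$. Apply Eq. 1 to $tf$, divide by $t$, and let $t\to\infty$. Since $\pi\le\ell\le\pi+1$, we get $\sigma R/D\le\Pi\le\sigma R$. If $(g_i)$ dominates $f$, then $\Pi(f)\le\sum_i\Pi(g_i)$. Hence $R\le D\underline R$, that is, $D\ge D(R)$.

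For $\mathcal S_R$, the upper bound in Eq. 1 follows from
$$\ell(\bar z;f)\le\ell(z;f)+(\gamma(z;f)-\gamma(\bar z;f))_+ .$$
It remains to show that the adversary can add $\sigma\underline R(f)$ to the loss.

Let $\Omega=S^{d-1}\times\{1,\dots,L\}$. For $\varphi\in C(\Omega)$ define
$$\Psi(\varphi)=\inf\Big\{\sum_iR(g_i):\ \varphi\le\sum_i\pi(\cdot\,;g_i)\text{ on }\Omega\Big\}.$$
At each point of $\Omega$ some classifier has positive perceptron loss, so $\Psi$ is finite by compactness. It is sublinear and vanishes on nonpositive functions. By homogeneity, $\Psi(\pi(\cdot\,;f))=\underline R(f)$.

The Hahn–Banach theorem gives a linear functional below $\Psi$ that agrees with $\Psi$ at $\pi(\cdot\,;f)$. This functional is positive, so it is integration against a finite measure $\mu$. Thus
$$\int\pi(\cdot\,;f)\,d\mu=\underline R(f),\qquad \int\pi(\cdot\,;g)\,d\mu\le R(g)\quad\text{for all }g. \tag{2}$$

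Fix $\theta\in(0,1)$. For large $t$ put $\epsilon=\theta\sigma t^{-k}$ and $m=\mu(\Omega)$. Let $P_t$ consist of the image of $\epsilon\mu$ under $(u,j)\mapsto(tu,j)$, together with an atom of mass $1-\epsilon m$ at $(x_t,y)$. Here $x_t=x$ if $k\le1$, and otherwise
$$x_t=\frac{x-\epsilon t\int u\,d\mu}{1-\epsilon m}.$$
Then $x_t\to x$ and $P_t(\bar y\ne y)\to0$. When $k>1$, we also have $E\bar x=x$. For $R(g)=1$, Eq. 2 gives
$$E_{P_t}\big(\gamma(z;g)-\gamma(\bar z;g)\big)_+\le|\gamma(x,y;g)-\gamma(x_t,y;g)|+\epsilon m|\gamma(z;g)|+\theta\sigma .$$
The set $\{R=1\}$ is compact modulo common translations, so the first two terms tend to zero uniformly in $g$. Hence $P_t\in\mathcal S_R(z)$ for large $t$. Finally,
$$E_{P_t}\ell(\bar z;f)\ge(1-\epsilon m)\,\ell(x_t,y;f)+\theta\sigma\underline R(f).$$
Let $t\to\infty$ and then $\theta\to1$. □

The substance of the problem is now to compute $D(R)$. Write $D(k,L,d)$ for $D(\rho)$ with the kernel $(x\cdot x')^k$.

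**Theorem 3.2.** *Let $d,L\ge2$ and let $k\ge1$ be an integer.*

1. *$D(k,L,d)=1$ if and only if $k=1$ or $k=L=2$.*
2. *$D(2,L,d)\asymp\sqrt{\min(d,\log L)}$.*
3. *$\sup_dD(3,L,d)\asymp\sqrt L$.*
4. *For every $k\ge2$,*
$$d^{(\lfloor k/2\rfloor-1)/2}\ \lesssim\ D(k,L,d)\ \lesssim\ \sqrt L\;d^{(\lfloor k/2\rfloor-1)/2}.$$

*The upper bounds are achieved by mean-preserving adversaries, which for odd $k$ never change a label.*

We treat the exact cases in Sec. 3.1, the upper bounds in Sec. 3.2, and the lower bounds in Sec. 3.3.

### 3.1 Solving the linear and binary quadratic cases

We first recover the theorem of [9]. Let $f_j(x)=w_j\cdot x$, translated so that $\rho(f)=\max_j|w_j|>0$. The center of a smallest enclosing ball lies in the convex hull of its contact points. So there are convex weights $a_j$, supported on those points, with $\sum_j a_ju_j=0$, where $u_j=w_j/\rho(f)$. For every linear $g$,
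$$\sum_ja_j\pi(u_j,y;g)=\sum_ja_j\max_ig_i(u_j)\le\rho(g),$$
with equality for $g=f$. Hence $\underline\rho=\rho$.

Every label-preserving law with $E\bar x=x$ and $E|\bar x-x|=\sigma$ lies in $\mathcal S_\rho$, because the lost margin is at most $\pi(\bar x-x,y;g)$. These laws include $(1-\epsilon)\delta_x+\epsilon\sum_ja_j\delta_{x+\sigma u_j/\epsilon}$, whose expected loss tends to $\ell+\sigma\rho(f)$ as $\epsilon\to0$. This is Theorem 3.1 of [9].

For $k=L=2$, use labels $y=\pm1$ and write $f_1(x)-f_2(x)=x^TAx$ with $A$ symmetric. Then $\rho(f)=\|A\|_F/2$. For a symmetric matrix $\Delta$, let $|\Delta|=(\Delta^2)^{1/2}$. A matrix analogue of the expected distance gives exactly the kernel SVM.

**Theorem 3.3.** *Fix $\delta>0$, and let $P$ range over the laws satisfying*
$$E\bar x=x,\qquad P(\bar y\ne y)\le\delta,\qquad \Big\|\,E\,\big|\bar y\,\bar x\bar x^T-y\,xx^T\big|\,\Big\|_F\le\sigma .$$
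*Then for all $x,y$ and all symmetric $A$,*
$$\sup_PE_P\,(1-\bar y\,\bar x^TA\bar x)_+=(1-y\,x^TAx)_++\sigma\|A\|_F .$$

*Proof.* Put $\Delta=\bar y\bar x\bar x^T-yxx^T$. The loss increases by at most $|\mathrm{tr}(A\Delta)|$. Splitting both matrices into positive and negative parts bounds this by $\mathrm{tr}(|A||\Delta|)$, whose expectation is at most $\sigma\|A\|_F$.

Conversely, let $A=\sum_ia_ie_ie_i^T\ne0$ be a spectral decomposition and fix $\theta\in(0,1)$. Give mass $\theta\sigma|a_i|/(2t^2\|A\|_F)$ to each of the points $\pm te_i$, with label $-\mathrm{sign}(a_i)$. If these masses sum to $\epsilon$, put the remaining mass at $(x/(1-\epsilon),y)$. The mean is $x$. As $t\to\infty$, we have $\epsilon\to0$ and $E|\Delta|\to\theta\sigma|A|/\|A\|_F$, so the law is eventually feasible. Its expected loss tends to $(1-yx^TAx)_++\theta\sigma\|A\|_F$. Let $\theta\to1$. □

In even degree, $\delta$ can be arbitrarily small but cannot be zero. If the label $+1$ is never changed, every positive multiple of $|x|^k$ has robust loss at most one.

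### 3.2 Extension to general degrees

The upper bounds rest on the following inequality. For cubic forms its constant does not depend on the dimension.

**Theorem 3.4.** *Let $p,q_1,\dots,q_m$ be real forms of degree $k\ge2$ with $p^2\le\sum_iq_i^2$ on $\mathbb R^d$. Then*
$$\|p\|^2\lesssim d^{\lfloor k/2\rfloor-1}\sum_i\|q_i\|^2 .$$

We will test the hypothesis at a random point built in two stages. The first stage reduces $p$ to a matrix, and the second is a Gaussian adapted to that matrix.

Let $Q$ be a symmetric $j$-linear map between Euclidean spaces, with Frobenius norm $\|Q\|$. We abbreviate $j$ copies of an argument $v$ by $v^j$. For $j\ge1$, define $\Sigma_Q\succeq0$ by $v^T\Sigma_Qv=\|Q(v,\cdot)\|^2$, so that $\mathrm{tr}\,\Sigma_Q=\|Q\|^2$. Call a centered Gaussian vector *normalized* if its covariance has Frobenius norm at most one.

**Lemma 3.5.** *If $\xi$ is a normalized Gaussian and $1\le j\le k$, then*

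- *(a) $E\|Q(\xi^j)\|^2\lesssim\|Q\|^2$ and $\|E\xi^{\otimes j}\|\lesssim1$;*
- *(b) $E\|Q(\xi^j)-EQ(\xi^j)\|^2\lesssim\|\Sigma_Q\|_F$.*

*Proof.* Let $C=\sum_ic_ie_ie_i^T$ be a spectral decomposition of the covariance. Let $\xi'$ be an independent copy of $\xi$, and let $B$ be the second moment matrix of $\xi^{\otimes j}$. With $\zeta_i$ independent standard normal variables, Minkowski's inequality gives
$$\|B\|_{op}^2\le\|B\|_F^2=E(\xi\cdot\xi')^{2j}=(2j-1)!!\;E\Big(\sum_ic_i^2\zeta_i^2\Big)^j\le\big((2j-1)!!\big)^2 .$$
Both claims in (a) follow. They also hold trivially for $j=0$. The Gaussian Poincaré inequality and (a) bound the left side of (b) by
$$j^2\sum_ic_i\,E\|Q(e_i,\xi^{j-1})\|^2\lesssim\sum_ic_i\|Q(e_i,\cdot)\|^2=\mathrm{tr}(C\Sigma_Q)\le\|\Sigma_Q\|_F .\qquad\square$$

**Lemma 3.6.** *Let $h$ be a normalized Gaussian, measurable with respect to a $\sigma$-field $\mathcal F$. Suppose that, conditionally on $\mathcal F$, the vector $\xi$ is a normalized Gaussian. For symmetric $k$-linear $Q$,*
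$$E\|Q((h+\xi)^k)\|^2\lesssim N(Q),\qquad\text{where}\quad N(Q)=\begin{cases}\|Q\|^2&k\text{ even},\\ \|\Sigma_Q\|_F&k\text{ odd}.\end{cases}$$

*Proof.* By the binomial expansion, it suffices to bound the second moment of each $Q(h^j,\xi^{k-j})$. For $j\ge1$, regard $Q$ as a $j$-linear map with values in the $(k-j)$-linear maps. This changes neither $\|Q\|$ nor $\Sigma_Q$. For even $k$, apply Lemma 3.5(a) conditionally to $\xi$ and then to $h$.

For odd $k$, write $Q(h^j,\cdot)=\bar Q_j+Z_j$, where $\bar Q_j$ is the expectation. Then $Z_0=0$. For $j\ge1$, part (a) for $\xi$ and part (b) for $h$ give
$$E\|Z_j(\xi^{k-j})\|^2\lesssim E\|Z_j\|^2\lesssim\|\Sigma_Q\|_F .$$
If $j$ is odd, then $\bar Q_j=0$. If $j$ is even, then $k-j$ is odd, so $\bar Q_j(\xi^{k-j})$ has conditional mean zero. By (b), its second moment is $\lesssim\|\Sigma_{\bar Q_j}\|_F$. Moreover,
$$\|\bar Q_j(v,\cdot)\|\le\|Eh^{\otimes j}\|\,\|Q(v,\cdot)\|\lesssim\|Q(v,\cdot)\| .$$
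Thus $\Sigma_{\bar Q_j}$ is at most a constant times $\Sigma_Q$ in the semidefinite order, and so $\|\Sigma_{\bar Q_j}\|_F\lesssim\|\Sigma_Q\|_F$. □

*Proof of Theorem 3.4.* Let $T$ be the tensor of $p$, and let $Q$ be the $\mathbb R^m$-valued tensor of $(q_1,\dots,q_m)$. The hypothesis reads $|T(u^k)|\le\|Q(u^k)\|$. We claim that for any independent normalized Gaussians $h_1,\dots,h_{k-2}$, the symmetric matrix $M=T(h_1,\dots,h_{k-2},\cdot,\cdot)$ satisfies
$$E\|M\|_F^2\lesssim N(Q). \tag{3}$$

Let $\mathcal F$ be generated by the $h_i$, and let $\zeta$ be an independent standard Gaussian vector. Set
$$\xi_1=\|M\|_F^{-1/2}\,|M|^{1/2}\zeta,\qquad \xi_2=\mathrm{sign}(M)\,\xi_1,$$
with both vectors zero if $M=0$. Then $E[\xi_1^TM\xi_2\mid\mathcal F]=\|M\|_F$. By Jensen's inequality,
$$E\|M\|_F^2\le E\,T(h_1,\dots,h_{k-2},\xi_1,\xi_2)^2 .$$
Expand the right side using the polarization identity, with $s$ uniform on $\{\pm1\}^k$:
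$$T(v_1,\dots,v_k)=\frac1{k!}E_s\Big[s_1\cdots s_k\;p\Big(\sum_is_iv_i\Big)\Big].$$
For fixed signs, the argument of $p$ is $h+\xi$, where $h=\sum_{i\le k-2}s_ih_i$ and $\xi=s_{k-1}\xi_1+s_k\xi_2$. The covariance of $h$ has Frobenius norm at most $k-2$. Given $\mathcal F$, the vector $\xi$ is a centered Gaussian whose covariance has Frobenius norm at most $4$. After division by $\sqrt{k+2}$, the pair satisfies the assumptions of Lemma 3.6. The hypothesis therefore gives $E\,p(h+\xi)^2\lesssim N(Q)$, which proves Eq. 3.

For even $k$, give every $h_i$ the covariance $d^{-1/2}I$. Then $E\|M\|_F^2=d^{-(k-2)/2}\|T\|^2$, and the theorem follows.

For odd $k$, work in an eigenbasis $e_1,\dots,e_d$ of $\Sigma_Q$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Put $\lambda_i=0$ for $i>d$. For integers $a\ge0$ with $2^a\le d$, define
$$V_a=\mathrm{span}\{e_i:i\ge2^a\},\qquad U_a=\mathrm{span}\{e_i:2^a\le i<2^{a+1}\},\qquad \Lambda_a=\Big(\sum_{i\ge2^a}\lambda_i^2\Big)^{1/2}.$$
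The hypothesis still holds after restricting $T$ and $Q$ to $V_a$. The matrix $\Sigma_{Q|V_a}$ is bounded above by the compression of $\Sigma_Q$ to $V_a$, so $N(Q|V_a)\le\Lambda_a$.

Apply Eq. 3 on $V_a$. Give $h_1$ the covariance $2^{-a/2}I_{U_a}$ and the remaining $k-3$ vectors the covariance $d^{-1/2}I_{V_a}$. This yields
$$\sum_{2^a\le i_1<2^{a+1}}\ \ \sum_{i_2,\dots,i_k\ge2^a}T_{i_1\dots i_k}^2\ \lesssim\ d^{(k-3)/2}\,2^{a/2}\Lambda_a .$$
As $a$ varies, the left sides cover every index tuple whose first entry is smallest. By symmetry of $T$, they sum to at least $\|T\|^2/k$. On the right, $\Lambda_a\le\sum_{b\ge a}2^{b/2}\lambda_{2^b}$, so
$$\sum_a2^{a/2}\Lambda_a\le(2+\sqrt2)\sum_b2^b\lambda_{2^b}\le7\sum_i\lambda_i=7\|Q\|^2 .$$
Hence $\|T\|^2\lesssim d^{(k-3)/2}\|Q\|^2$. □

*Proof of the upper bounds in Theorem 3.2.* Let $(g_i)$ dominate $f$. Put $r_i=\rho(g_i)$ and $r=\sum_i r_i$. Discard terms with $r_i=0$, and translate each $g_i$ so that its components satisfy $\|g_{ij}\|\le r_i$. Choose $p=f_a-f_1$ of largest norm, so that $\rho(f)\le\|p\|$. The spread $\max_jf_j(u)-\min_jf_j(u)$ equals $\max_y\pi(u,y;f)$. Therefore
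$$|p|\le2\sum_i\max_j|g_{ij}|. \tag{4}$$
By Cauchy–Schwarz, $p^2\le4r\sum_{i,j}g_{ij}^2/r_i$. Theorem 3.4 gives $\|p\|^2\lesssim L\,d^{\lfloor k/2\rfloor-1}r^2$. This proves the upper bounds in parts 3 and 4.

For odd $k$, the spread also equals $\pi(u,y;f)+\pi(-u,y;f)$ for any fixed $y$. So Eq. 4 needs domination at only one label. The construction in Theorem 3.1, run with $\Omega=S^{d-1}\times\{y\}$, then gives the same bounds without label changes.

For part 2, write $p(u)=u^TAu$. Eq. 4 on unit vectors gives $\|A\|_{op}\le2r$, and hence $\|A\|_F\le2r\sqrt d$. Next let $u$ be a centered Gaussian with covariance $A_+$, the positive part of $A$. Then $Ep(u)=\|A_+\|_F^2$ and $|Eg_{ij}(u)|\le r_i\|A_+\|_F$.

The variable $g_{ij}(u)-Eg_{ij}(u)$ is distributed as $\sum_lb_l(\zeta_l^2-1)$, where $|b|\le r_i\|A\|_{op}\le2rr_i$. Since $Ee^{t(\zeta_l^2-1)}\le e^{2t^2}$ for $|t|\le1/4$, the exponential moment bound for a maximum gives
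$$E\max_j|g_{ij}(u)-Eg_{ij}(u)|\le8rr_i\big(\log(2L)+\tfrac18\big)\le10rr_i\log(2L).$$
Taking expectations in Eq. 4,
$$\|A_+\|_F^2\le2r\|A_+\|_F+20r^2\log(2L).$$
Thus $\|A_+\|_F\lesssim r\sqrt{\log L}$. The same argument applies to $-A$. □

### 3.3 Limits of the equivalence

By Theorem 3.1, a single cheap dominating family gives a lower bound against all adversaries. For a form $p$, let $[p]=(p,-p,\dots,-p)$. Then $\rho([p])=\|p\|$. The perceptron loss of $[p]$ is $2p_-$ at label $1$ and $2p_+$ at the other labels, where $p_\pm=\max(\pm p,0)$.

*Proof that exactness fails for $k\ge3$.* Let $p=x_1^{k-2}x_2^2$, and choose $r>0$ with $2r^{k-2}<\|p\|$. For $\eta\in(0,1)$, put
$$q_1=(1-\eta)p+\eta r^{-2}x_1^k,\qquad q_2=-q_3=\eta r^{k-2}x_2^k .$$
Wherever $p\ne0$, the form $q_1$ has the same sign as $p$. Also,
$$|p|-|q_1|=\eta|x_1|^{k-2}\big(x_2^2-r^{-2}x_1^2\big)\le|q_2|,$$
as one sees by separating the cases $|x_1|\ge r|x_2|$ and $|x_1|<r|x_2|$. So $[q_1],[q_2],[q_3]$ dominate $[p]$. Since $x_1^k$ is orthogonal to $p$,
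$$\sum_i\|q_i\|=\|p\|-\eta\big(\|p\|-2r^{k-2}\big)+O(\eta^2).$$
This is less than $\|p\|$ for small $\eta$. □

*Proof that exactness fails for $k=2$, $L\ge3$.* Write $(a,b)$ for $ax_1^2+bx_2^2$. Let $g$ have components $(5,0),(-4,3),(0,-5)$, with any further components equal to the first. Obtain $f$ by changing the third component to $(1,-5)$. This raises one score and leaves the maximum score unchanged, so $g$ dominates $f$. Clearly $\rho(g)\le5$. However, $\rho(f)^2$ is at least the variance of the first three components under the weights $(4,5,3)/12$. That variance is $25+3/16$. □

This completes part 1. For the remaining lower bounds we use two facts.

First, if $|p|\le\sum_i\max_{b\le L-1}|q_{ib}|$ for finitely many forms $q_{ib}$ of degree $k$, then
$$D(k,L,d)\ \ge\ \frac{\|p\|}{4\sum_i\max_b\|q_{ib}\|}. \tag{5}$$
Indeed, let $g_i=(q_{i1},\dots,q_{i,L-1},0)$. The sum $\pi(\cdot\,;g_i)+\pi(\cdot\,;-g_i)$ is the spread of $g_i$, which is at least $\max_b|q_{ib}|$. So the classifiers $\pm2g_i$ dominate $[p]$.

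Second, there is a form $p$ of degree $k$ with
$$\|p\|=1,\qquad\|p\|_\infty\lesssim d^{-(k-1)/2}. \tag{6}$$
This is known [1, 7], and we recall the argument. A standard Gaussian element of $H$ has expected norm $\gtrsim d^{k/2}$. Its tensor, evaluated on $k$ unit vectors, is Gaussian with variance at most one. The supremum over unit vectors is at most twice the maximum over $k$-tuples from a $1/(2k)$-net, which can be chosen with at most $(1+4k)^d$ points. Hence the expected supremum is $\lesssim\sqrt d$, and Eq. 6 follows.

We also use Khintchine's inequality, $|x|\le\sqrt3\,E_s|s\cdot x|$ for a uniform sign vector $s$. Averages over $s$ are finite sums, so Eq. 5 applies to them.

*Proof of the lower bound in part 4.* Take $p$ from Eq. 6. For even $k$, use $|p|\le\|p\|_\infty|x|^k$, where the form $|x|^k$ has norm at most $d^{k/4}$. Eq. 5 gives $D\gtrsim d^{(k-2)/4}$. For odd $k$, use
$$|p|\le\sqrt3\,\|p\|_\infty\,E_s\big|(s\cdot x)|x|^{k-1}\big| .$$
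Each form in the average has norm at most $d^{(k+1)/4}$, so $D\gtrsim d^{(k-3)/4}$. □

*Proof of the lower bound in part 2.* Let $n=\min(d,\lfloor\log_5(L-1)\rfloor)$. If $n=0$, the bound $D\ge1$ suffices. Otherwise take a $1/2$-net $\{v_b\}$ of the unit sphere in the first $n$ coordinates, with at most $5^n\le L-1$ points. Then
$$x_1^2+\dots+x_n^2\le4\max_b(v_b\cdot x)^2,$$
and Eq. 5 gives $D\ge\sqrt n/16$. □

*Proof of the lower bound in part 3.* Split the coordinates into blocks $x^{(1)},\dots,x^{(L-1)}$ of dimensions $d_b=L^{12b}$. Put $a_b=d_b^{-1/3}|x^{(b)}|$. By Eq. 6, block $b$ carries a cubic $p_b$ of unit norm with $|p_b|\lesssim a_b^3$. The sum $p=\sum_bp_b$ has norm $\sqrt{L-1}$. Pairing an index that maximizes $a_b$ with each of the other indices shows that
$$\sum_ba_b^3\le\max_ba_b^3+\sum_{c<b}a_b^2a_c .$$
Define
$$q^s_{bc}=d_b^{-2/3}d_c^{-1/3}\,|x^{(b)}|^2\,\big(s^{(c)}\cdot x^{(c)}\big).$$
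Then $a_b^2a_c\le\sqrt3\,E_s|q^s_{bc}|$, and therefore
$$|p|\lesssim E_s\max_b|q^s_{bb}|+\sum_{c<b}E_s|q^s_{bc}| .$$
We have $\|q^s_{bc}\|\le(d_c/d_b)^{1/6}$. This bound equals one for $c=b$ and is at most $L^{-2}$ for $c<b$. So the denominator in Eq. 5 is bounded by an absolute constant, and $D\gtrsim\sqrt L$. This completes the proof of Theorem 3.2. □

### 3.4 Extension to fixed samples and the Gaussian kernel

The growth in $d$ persists if we ask for an equivalence on only one sample. Fix a sample in the unit ball. Allow any adversary designed for it, including one that perturbs the points jointly. Averaging marginals shows that the robust objective is still a supremum of $E_P\ell$ over a set of laws.

Suppose the sample-averaged form of Eq. 1 holds for all $f$. The empirical hinge loss lies between $0$ and $1+2\rho(f)$. The first paragraph of the proof of Theorem 3.1 then gives $\sigma\rho/D\le\Pi\le(\sigma+2)\rho$. Consequently,
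$$D\ \ge\ \frac{\sigma}{\sigma+2}\,D(\rho). \tag{7}$$
This argument uses neither homogeneity nor finite dimension. It applies to any kernel $K$ with $K(x,x)\le1$ on the sample.

**Corollary 3.7.** *For the kernel $e^{-|x-x'|^2/2}$ on $\mathbb R^d$, no input-space adversary realizes $\rho$ with finite distortion, even on a single fixed sample.*

*Proof.* With the unitary Fourier transform, the kernel norm is
$$\|p\|^2=(2\pi)^{-d/2}\int|\hat p(\xi)|^2e^{|\xi|^2/2}\,d\xi .$$
Let $p_\omega(x)=e^{-|x|^2/2}\cos(\omega\cdot x)$. Its transform is $\frac12(e^{-|\xi-\omega|^2/2}+e^{-|\xi+\omega|^2/2})$. Hence $\|p_0\|=1$ and $e^{|\omega|^2}/4\le\|p_\omega\|^2<\infty$. Since $|p_\omega|\le p_0$, the pair $[p_0],[-p_0]$ dominates $[p_\omega]$. Thus $D(\rho)=\infty$, and Eq. 7 applies. □

## 4 Related Work

The closest work is [9], whose main theorem is the case $k=1$ of Theorem 3.2. Its extensions to other norms and losses retain linear scores. Mean-preserving adversaries were later studied by Li et al. [8], who obtain Tikhonov regularization exactly for a quadratic loss with linear scores.

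For kernels, Xu et al. [14] prove an equivalence in feature space and bound input perturbations by feature perturbations. The same route is taken in [12] for Wasserstein balls and in [11] for adversarial kernel regression. Yadav et al. [15] point out that such bounds are often conservative, and optimize a different upper bound. Cranko et al. [3] bound transport robustness by Lipschitz regularization, with equality for losses convex in the input. Kernel hinge losses generally lack this convexity. Staib and Jegelka [13] bound robustness over maximum mean discrepancy balls using a kernel norm of the loss function. We are not aware of earlier results that identify the kernel SVM objective with an input-space minimax objective for a nonlinear polynomial kernel, or that determine the best factor over all adversaries.

The direct lifting of [9] is much weaker than Theorem 3.2. In the binary case, it would impose $E\|\bar y\bar x^{\otimes k}-yx^{\otimes k}\|\le\sigma$. The tensor inside this norm is supported on a plane, and the restriction of $p$ to a plane has norm $\lesssim\|p\|_\infty$. So this adversary adds at most a constant times $\sigma\|p\|_\infty$ to the loss. By Eq. 6, its distortion is $\gtrsim d^{(k-1)/2}$. Our results replace $\sqrt d$ by $1$ for quadratics, and $d$ by a constant for cubics.

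Several of our tools have precedents. Sending vanishing mass to infinity is the mechanism behind [9, 12], and label perturbations appear in [12]. Defining an adversary through test functions, as in $\mathcal S_R$, follows the approach of integral probability metrics [4, 5]. The duality in Theorem 3.1 is in the style of Pietsch's domination theorem [10]. Reducing a tensor to a matrix by random contraction is familiar from polynomial optimization [6], and the final dyadic estimate in Theorem 3.4 is a form of Stechkin's inequality.

## 5 Discussion

We have characterized when a norm regularizer on a finite-dimensional homogeneous model is the effect of a stochastic adversary on the inputs. Among homogeneous polynomial kernels, the exact equivalence of [9] extends to one further case, the binary quadratic SVM. A dimension-free equivalence extends through degree three. Beyond that, every two additional degrees cost a factor of order $\sqrt d$.

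Our lower bounds concern agreement of objective functions. They do not exclude agreement of minimizers on a particular sample. As in [9], our adversaries use rare and distant points, so bounded input domains would need a different analysis. For $k\ge4$, the order in $d$ is sharp, but the joint dependence on $d$ and $L$ is determined only up to a factor $\sqrt L$. The best constant for the binary cubic kernel also remains open.
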